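\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Random Pivots and a Short Proof of\\ Sample-Optimal Locally Private Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit hypothesis selection in the local model of differential privacy. From $\eps$-privatized samples of an unknown distribution $h$, one must choose a member of a known class $\cF$ of size $k$ that is nearly the closest to $h$. Pour, Ashtiani and Asoodeh proved that $O\big(\frac{k\log^2(1/\beta)}{\alpha^2\min\{\eps^2,1\}}\big)$ samples suffice for total variation error $9\min_{f\in\cF}\dtv(h,f)+\alpha$ with probability $1-\beta$, using $(6+4\log\log\frac3\beta)\log\log k$ rounds. We give a short, self-contained proof of this theorem. It also lowers the number of rounds to $4\log\log k$, whatever the value of $\beta$.

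Our algorithm repeats one step: compare all remaining candidates with a few random pivots, discard those that lose a comparison, and save the pivots for a final tournament. If the best hypothesis is discarded, the pivot that beat it is a good substitute. Few candidates survive, because in any group at most one member can beat all the others.
\end{abstract}

\section{Introduction}

Hypothesis selection asks which of $k$ known distributions best explains a sample from an unknown one. When the sample can be inspected freely, classical methods need a number of data points that is only logarithmic in $k$ \cite{Yat85,DL01}.

Local differential privacy (LDP) \cite{War65,KLN11} makes the problem much more expensive. The learner sees only a randomized message about each data point, and in the standard approach every comparison of two hypotheses consumes data of its own. Interaction helps, since early answers show which comparisons are worth making. One therefore wants both few samples and few rounds.

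Pour, Ashtiani and Asoodeh \cite{PAA24} determined the optimal dependence of the sample complexity on $k$. This paper gives a simpler proof of their upper bound. We first recall the problem and what is known about it.

\subsection{Hypothesis selection}

\begin{definition}[Hypothesis Selection]
An algorithm is given a class $\cF$ of $k$ distributions, parameters $\alpha,\beta\in(0,1)$, and access to i.i.d.\ samples from $h$. It solves hypothesis selection with \emph{approximation factor} $C$ if, for every $\cF$ and $h$, its output $\hat f\in\cF$ satisfies $\dtv(h,\hat f)\le C\min_{f\in\cF}\dtv(h,f)+\alpha$ with probability at least $1-\beta$.
\end{definition}

Gopi et al.\ \cite{GKK20}, building on \cite{DR19,Ull18}, proved the following lower bounds. We quote them only for context.

\begin{theorem}[Informal, \cite{GKK20}]\label{thm:lb}
For $\eps\in(0,1)$, $\eps$-LDP hypothesis selection needs $\Omega\big(\frac{k}{\alpha^2\eps^2}\big)$ samples. In a single round it needs $\Omega\big(\frac{k\log k}{\alpha^2\eps^2}\big)$ samples.
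\end{theorem}

They also gave an $O(\log\log k)$-round algorithm that is within a factor $\log k\log\log k$ of the first bound. The main theorem of \cite{PAA24} removes this factor.

\begin{theorem}[\cite{PAA24}]\label{thm:paa}
For every $\eps>0$, hypothesis selection with approximation factor $9$ can be solved by an $\eps$-LDP algorithm with $O\big(\frac{k\log^2(2/\beta)}{\alpha^2\min\{\eps^2,1\}}\big)$ samples and $(6+4\log\log\frac3\beta)\log\log k$ rounds.\footnote{The bound is written with $\log(1/\beta)$ in \cite{PAA24}. The two forms are equivalent for $\beta\le1/2$. We use $\log(2/\beta)$ so that the expression does not vanish as $\beta\to1$.}
\end{theorem}

Their algorithm, BOKSERR, shortens the list of candidates by a boosted knockout tournament and then by a boosted sequential round-robin tournament, before making a final selection. Each of the two stages also sets aside a random sub-sample. Each is analyzed by a case distinction on the fraction of near-optimal hypotheses, a quantity that must be followed from round to round. This suggests a question:
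\begin{quote}
Can Theorem~\ref{thm:paa} be proved with a single elimination rule, and without counting the near-optimal hypotheses?
\end{quote}

\subsection{Results and discussion}

We show that it can.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]
The guarantees of Theorem~\ref{thm:paa} are achieved by repeated elimination against random pivots, followed by one tournament. For $k\ge3$ this takes at most $4\log\log k$ rounds.
\end{theorem}

With Theorem~\ref{thm:lb}, this recovers the two conclusions of \cite{PAA24}: for $\eps<1$ and a small constant $\beta$ the sample complexity is $\Theta(k/(\alpha^2\eps^2))$, and it cannot be attained without interaction. We comment on what changes in the proof.

\medskip\noindent{\bf No case distinction.} The hypotheses that we set aside are the same ones that do the eliminating. If the best hypothesis is eliminated by an accurate comparison, a good substitute has therefore already been saved. It does not matter how many near-optimal hypotheses there are.

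\medskip\noindent{\bf One elimination rule.} A single step replaces both boosted tournaments and both sub-samples. Its progress follows from a symmetry argument that holds for arbitrary comparison outcomes, right or wrong (Lemma~\ref{lem:pivots}).

\medskip\noindent{\bf Number of rounds.} A smaller $\beta$ calls for more pivots and more reliable comparisons, but not for more rounds; see Table~\ref{tab}. Our bounds on samples and rounds hold on every execution.

\medskip\noindent{\bf Prerequisites.} The only outside tools are the inequalities of Markov and Hoeffding. We include proofs for the two classical tests that we use.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Factor & Rounds & Samples\\ \hline
Minimum loss-weight \cite{MS08} & $3$ & $1$ & $O(k^2\log\frac k\beta)$\\ \hline
Gopi et al.\ \cite{GKK20}, $\beta=\frac1{10}$ & $27$ & $O(\log\log k)$ & $O(k\log k\log\log k)$\\ \hline
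BOKSERR \cite{PAA24} & $9$ & $(6+4\log\log\frac3\beta)\log\log k$ & $O(k\log^2\frac2\beta)$\\ \hline
\textsc{Pivot-Select} (this paper) & $9$ & $4\log\log k$ & $O(k\log^2\frac2\beta)$\\ \hline
\end{tabular}
\caption{Selection methods under $\eps$-LDP. Samples are in units of $1/(\alpha^2\min\{\eps^2,1\})$.}\label{tab}
\end{table}

\subsection{Related work}

The closest work is \cite{PAA24}. We use none of its lemmas, but we keep two of its ideas. The first is that of \emph{critical queries}: a union bound is needed only over the comparisons that involve the best hypothesis. The second is to reach the factor $9$ by running a factor-$3$ method on a short list that contains a factor-$3$ hypothesis. Short lists built from eliminations and random sub-samples appear earlier in \cite{AFHN16,AJOS14,GKK20}. Our factor-$3$ method is due to Mahalanabis and \v{S}tefankovi\v{c} \cite{MS08}.

Random pivots are a familiar tool for unreliable comparisons. Acharya et al.\ \cite{AFJ18} analyze quick-select with adversarial comparators, using the fact that only a nearly maximal pivot can eliminate the maximum. Pivots are also used to find kings in tournaments \cite{MPS23,MPSS24} and for approximate sorting \cite{Tre23}. These procedures shrink the instance by a constant factor per step. We instead use batches of pivots whose size grows doubly exponentially, a type of schedule that goes back to Valiant \cite{Val75} and also appears in \cite{GKK20}. The symmetry argument in Lemma~\ref{lem:pivots} is the one behind the sampling lemmas of Clarkson \cite{Cla95} and of G\"artner and Welzl \cite{GW01}. Our contribution is to combine these ideas into a short proof of Theorem~\ref{thm:paa}.

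Later work addresses other settings. Kamath et al.\ \cite{KPRW25} give a non-interactive LDP algorithm with $\tilde O(k^{3/2})$ samples. Without privacy, optimal approximation factors are now achievable in near-linear time \cite{AAC26,KST26}.

\section{Preliminaries}

{\bf Notation.} We write $f[B]$ for the mass that $f$ gives to a measurable set $B$. For $f\in\cF=\{f_1,\dots,f_k\}$, we write $f(x)$ for its density with respect to a common dominating measure. Let $\dtv(f,f')=\sup_B|f[B]-f'[B]|$ and $\dtv(h,\cC)=\min_{f\in\cC}\dtv(h,f)$. The logarithm $\log$ has base $2$, and $O(\cdot)$ hides only absolute constants. Throughout, $\eps>0$ and $\alpha\in(0,1)$ are fixed, and
\[
u=\frac{1}{\alpha^2\min\{\eps^2,1\}}.
\]

\subsection{The local model}

\begin{definition}[$\eps$-LDP Algorithm]
A randomized map $M$ is an \emph{$\eps$-local randomizer} if $\Pr[M(x)\in Y]\le e^\eps\Pr[M(x')\in Y]$ for all $x,x'$ and all measurable $Y$. An \emph{$\eps$-LDP algorithm} accesses its data in rounds. In each round it uses its coins and the earlier answers to assign $\eps$-local randomizers to some data points that have not been used before, one to each point. It then receives their outputs.
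\end{definition}

This is the sequentially interactive model of \cite{PAA24}. The only randomizer we need is \emph{randomized response on a set $B$} \cite{War65}. It reports the bit $\mathbf 1\{x\in B\}$, flipped with probability $1/(e^\eps+1)$. Each report has probability $1/(e^\eps+1)$ or $e^\eps/(e^\eps+1)$, so this is an $\eps$-local randomizer.

\subsection{Two classical tests}

Both results of this subsection are known. We prove them in Appendix~\ref{app:classical}.

\subsubsection{Comparing two distributions}

We use the Scheff\'e test \cite{DL01} with randomized response, as in \cite{GKK20,PAA24}.

\begin{algo}[$\delta$-test of $f_a$ and $f_b$, where $a<b$]\label{alg:test}
Let $B=\{x:f_a(x)>f_b(x)\}$ and $c=\frac{e^\eps+1}{e^\eps-1}$. Apply randomized response on $B$ to $N=\lceil 32c^2\alpha^{-2}\ln(2/\delta)\rceil$ fresh samples. Let $\bar z$ be the average report and put $y=c\big(\bar z-\frac1{e^\eps+1}\big)$. The hypothesis whose mass on $B$ is closer to $y$ \emph{beats} the other, with ties going to $f_a$.
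\end{algo}

Call a test \emph{sound} if its loser $f$ and its winner $f'$ satisfy
\begin{equation}\label{eq:sound}
\dtv(f,f')\le 2\dtv(h,f)+\alpha/4 .
\end{equation}

\begin{lemma}[Analysis of Algorithm~\ref{alg:test}]\label{lem:test}
For $\delta\in(0,\frac12]$, a $\delta$-test uses $O(u\log\frac1\delta)$ samples and is sound with probability at least $1-\delta$.
\end{lemma}

\subsubsection{Selecting from a short list}

\begin{algo}[$\textsc{Min-Loss}(\cC,\delta)$, the minimum loss-weight estimate of \cite{MS08}]\label{alg:mlw}
In one round, run a $(\delta/|\cC|)$-test on every pair in $\cC$. Let $\ell(f)$ be the largest distance $\dtv(f,f')$ to a hypothesis $f'$ that beats $f$, or $0$ if there is none. Return an $\hat f\in\cC$ that minimizes $\ell$.
\end{algo}

\begin{lemma}[Analysis of Algorithm~\ref{alg:mlw}]\label{lem:mlw}
Let $\cC\subseteq\cF$ have size $m\ge1$ and let $\delta\in(0,\frac12]$. Then $\textsc{Min-Loss}(\cC,\delta)$ uses $O(um^2\log\frac m\delta)$ samples, and $\dtv(h,\hat f)\le3\dtv(h,\cC)+\alpha/4$ with probability at least $1-\delta$.
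\end{lemma}

\section{Random pivots in a tournament}

A \emph{tournament} on a finite set specifies, for each pair of distinct elements, which one beats the other. No element beats itself, and no transitivity is assumed. The next lemma is the only combinatorial fact we need.

\begin{lemma}[Few Elements Beat All Pivots]\label{lem:pivots}
Fix a tournament on $n\ge1$ elements and integers $g,s\ge1$. Draw $2gs$ pivots independently and uniformly. With probability at least $1-2^{-s}$, at most $n/g$ elements beat every pivot.
\end{lemma}

\begin{proof}
Let $x_0,x_1,\dots,x_{2g}$ be independent uniform elements. The $2g+1$ events ``$x_i$ beats $x_j$ for all $j\ne i$'' are disjoint and equally likely. So $x_0$ beats all of $x_1,\dots,x_{2g}$ with probability at most $1/(2g+1)$. Equivalently, the expected number of elements that beat a whole batch of $2g$ pivots is at most $n/(2g+1)$. By Markov's inequality, this number exceeds $n/g$ with probability at most $1/2$.

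Split the pivots into $s$ independent batches of size $2g$. If more than $n/g$ elements beat every pivot, then the above event occurs for all $s$ batches.
\end{proof}

\section{A sample-optimal algorithm from random pivots}

We now shorten $\cF$ until \textsc{Min-Loss} becomes affordable.

\subsection{The pivot round}

One round has a shrinking factor $g$ and a confidence parameter $L$. It returns two lists, the pivots $\cP$ and the survivors $\cS$.

\begin{algo}[$\textsc{Pivot}(\cA,g,L)$]\label{alg:pivot}\leavevmode
\begin{enumerate}
\item Draw $r=2Lg^2$ pivots from $\cA$, independently and uniformly. Let $\cP$ be the set of pivots.
\item In one round, run one $(2^{-Lg}/r)$-test on each unordered pair of distinct members of $\cA$ that contains a pivot.
\item Let $\cS$ consist of the members of $\cA\setminus\cP$ that beat every pivot.
\item If $|\cS|>|\cA|/g$, reset $\cS$ to $\emptyset$. Return $(\cP,\cS)$.
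\end{enumerate}
\end{algo}

The reset makes the size bound hold on every execution, and Lemma~\ref{lem:pivots} shows that it is rare. A hypothesis that is not a pivot takes part in at most $r$ tests, which is why the confidence of a test need not depend on $k$. The following guarantee is proved in Appendix~\ref{app:pivot}.

\begin{theorem}[Analysis of Algorithm~\ref{alg:pivot}]\label{thm:pivot}
Let $g,L\ge2$ be integers and fix $f^*\in\cA\subseteq\cF$. With probability at least $1-2\cdot2^{-Lg}$, the output of $\textsc{Pivot}(\cA,g,L)$ satisfies
\begin{equation}\label{eq:either}
f^*\in\cS\qquad\text{or}\qquad\dtv(h,\cP)\le3\dtv(h,f^*)+\alpha/4 .
\end{equation}
On every execution, $|\cP|\le2Lg^2$, $|\cS|\le|\cA|/g$, and $O(u|\cA|L^2g^3)$ samples are used.
\end{theorem}

\subsection{The full algorithm (\textsc{Pivot-Select})}

As candidates become fewer, a larger $g$ becomes affordable. We use each value four times and then square it:
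\[
(g_1,g_2,\dots)=(2,2,2,2,\;4,4,4,4,\;16,16,16,16,\;256,\dots).
\]
That is, $g_i=2^{2^j}$ for $4j<i\le4j+4$ and $j\ge0$.

\begin{algo}[$\textsc{Pivot-Select}(\cF,\beta)$]\label{alg:main}
Let $L=\lceil\log(1/\beta)\rceil+7$ and $r_i=2Lg_i^2$.
\begin{enumerate}
\item Start with $\cF_1=\cF$ and $i=1$.
\item While $|\cF_i|>r_i$, set $(\cP_i,\cF_{i+1})=\textsc{Pivot}(\cF_i,g_i,L)$ and increase $i$ by one.
\item Let $t$ be the number of calls made in Step 2, and let $\cC=\cP_1\cup\dots\cup\cP_t\cup\cF_{t+1}$.
\item Return $\textsc{Min-Loss}(\cC,2^{-L})$.
\end{enumerate}
\end{algo}

We can now state the main result, which implies Theorem~\ref{thm:paa}. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Analysis of Algorithm~\ref{alg:main}]\label{thm:main}
Let $\eps>0$ and $\alpha,\beta\in(0,1)$, and let $\cF$ be a class of $k\ge2$ distributions. Then \textsc{Pivot-Select} is an $\eps$-LDP algorithm that always uses at most $\max\{1,4\log\log k\}$ rounds and
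\[
O\left(\frac{k\log^2(2/\beta)}{\alpha^2\min\{\eps^2,1\}}\right)
\]
samples. If the samples are i.i.d.\ from any distribution $h$, its output $\hat f\in\cF$ satisfies $\dtv(h,\hat f)\le9\dtv(h,\cF)+\alpha$ with probability at least $1-\beta$.
\end{theorem}

\appendix

\section{Analysis of the classical tests}\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Since $c=1+\frac2{e^\eps-1}\le1+\frac2\eps\le\frac3{\min\{\eps,1\}}$, we have $N=O(u\log\frac1\delta)$. Each report has mean $\frac1{e^\eps+1}+h[B]/c$. So $y$ is an average of $N$ independent variables that have mean $h[B]$ and lie in an interval of length $c$. Hoeffding's inequality gives
\[
\Pr\big[\,|y-h[B]|>\alpha/8\,\big]\le2\exp\big(-2N(\alpha/8)^2/c^2\big)\le\delta .
\]
Suppose that $|y-h[B]|\le\alpha/8$ and that $f'$ beats $f$. The set $B$ attains the distance between $f$ and $f'$, and $|f'[B]-y|\le|f[B]-y|$. Hence
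\[
\dtv(f,f')=|f[B]-f'[B]|\le2|f[B]-y|\le2\dtv(h,f)+\alpha/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mlw}]
There are fewer than $m^2$ tests, which gives the sample bound. Fix $p\in\cC$ closest to $h$. With probability at least $1-\delta$, all tests involving $p$ are sound, and then $\ell(p)\le2\dtv(h,p)+\alpha/4$. If $\hat f\ne p$, one of the two beats the other, so $\dtv(\hat f,p)\le\max\{\ell(\hat f),\ell(p)\}=\ell(p)$. Therefore, whether or not $\hat f=p$,
\[
\dtv(h,\hat f)\le\dtv(h,p)+\ell(p)\le3\dtv(h,\cC)+\alpha/4 .\qedhere
\]
\end{proof}

\section{Analysis of Theorem~\ref{thm:pivot} (The pivot round)}\label{app:pivot}

\subsection{List sizes and number of samples}

The size bounds hold by construction. There are at most $|\cA|r=2|\cA|Lg^2$ tests. Since $r\le(Lg)^2$, each uses $O(u(Lg+\log r))=O(uLg)$ samples by Lemma~\ref{lem:test}.

\subsection{TV guarantee}

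Each test uses its own samples. Given the pivots, the outcomes are therefore independent, and the law of each depends only on the pair tested. We may thus imagine that all pairs in $\cA$ are tested first, that the pivots are then drawn independently, and that the algorithm reads only the outcomes it needs. Condition on the resulting tournament and apply Lemma~\ref{lem:pivots} with $s=Lg$. This shows that the reset in Step 4 has probability at most $2^{-Lg}$.

Next, condition on the pivots instead. If $f^*\notin\cP$, then $f^*$ takes part in at most $r$ of the algorithm's tests. So the probability that $f^*\notin\cP$ and one of these tests is unsound is at most $r\cdot2^{-Lg}/r=2^{-Lg}$.

Suppose that neither of these two events occurs. If $f^*\in\cP\cup\cS$, then \eqref{eq:either} holds. Otherwise some pivot $p$ beats $f^*$ in a sound test, and \eqref{eq:sound} gives $\dtv(h,p)\le\dtv(h,f^*)+\dtv(f^*,p)\le3\dtv(h,f^*)+\alpha/4$. \qed

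\section{Analysis of Theorem~\ref{thm:main} (\textsc{Pivot-Select})}\label{app:main}

Each data point is used at most once, through randomized response, so the algorithm is $\eps$-LDP.

Note that $8\le L=O(\log\frac2\beta)$. If $4j<i\le4j+4$, then $g_1\cdots g_{i-1}\ge\prod_{l=0}^{j-1}2^{4\cdot2^l}=g_i^4/16$. Together with Theorem~\ref{thm:pivot} and $2^{2^j}\ge2^{j+1}$, this gives, on every execution,
\begin{equation}\label{eq:schedule}
|\cF_i|\le\frac{16k}{g_i^4}\qquad\text{and}\qquad\sum_{i\ge1}\frac1{g_i}\le4 .
\end{equation}

\subsection{Number of rounds}

Suppose that the $i$-th call to \textsc{Pivot} is made, where $4j<i\le4j+4$. Then $2Lg_i^2<|\cF_i|\le16k/g_i^4$, so $g_i^6<k$ because $L\ge8$. This says that $6\cdot2^j<\log k$, whence $j+2<\log\log k$ and $i+1<4\log\log k$. So the loop ends, and the total number of rounds is $t+1\le\max\{1,4\log\log k\}$.

\subsection{TV guarantee}

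Fix $f^*\in\cF$ closest to $h$. Say that call $i$ \emph{fails} if it is made, $f^*\in\cF_i$, and its output violates \eqref{eq:either}. Conditioned on the earlier rounds, the unused samples are i.i.d.\ from $h$. By Theorem~\ref{thm:pivot} and $Lg_i\ge L+g_i$, call $i$ therefore fails with probability at most $2\cdot2^{-Lg_i}\le2\cdot2^{-L}/g_i$. By \eqref{eq:schedule}, the probability that some call fails is at most $8\cdot2^{-L}$.

If no call fails, then either $f^*$ survives into $\cF_{t+1}$, or the call that removes it has a pivot within distance $3\dtv(h,f^*)+\alpha/4$ of $h$. Hence $\dtv(h,\cC)\le3\dtv(h,\cF)+\alpha/4$. Now apply Lemma~\ref{lem:mlw}, conditioned on the first $t$ rounds. With overall probability at least $1-9\cdot2^{-L}\ge1-\beta$,
\[
\dtv(h,\hat f)\le3\big(3\dtv(h,\cF)+\alpha/4\big)+\alpha/4=9\dtv(h,\cF)+\alpha .
\]

\subsection{Number of samples}

By Theorem~\ref{thm:pivot} and \eqref{eq:schedule}, call $i$ uses $O(u|\cF_i|L^2g_i^3)=O(ukL^2/g_i)$ samples. All calls together use $O(ukL^2)$.

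For the last round we bound $m=|\cC|$. Put $M=4(kL^2)^{1/3}$. By \eqref{eq:schedule},
\[
\min\{|\cF_i|,r_i\}^3\le|\cF_i|\,r_i^2\le64kL^2=M^3\qquad(1\le i\le t+1).
\]
The stopping rule then gives $|\cF_{t+1}|\le M$, and $r_i\le M$ for all $i\le t$. Each value of $r_i$ occurs at most four times, and consecutive distinct values differ by a factor of at least $4$. Hence
\[
m\le M+4M\big(1+\tfrac14+\tfrac1{16}+\cdots\big)\le7M ,
\]
so $m^3=O(kL^2)$. Multiplying by $m\le k$ and taking square roots gives $m^2=O(kL)$. By Lemma~\ref{lem:mlw}, the last round uses
\[
O\big(um^2(L+\log m)\big)=O\big(u(m^2L+m^3)\big)=O(ukL^2)
\]
samples. The total is $O(ukL^2)$, as claimed. \qed

\end{document}
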